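\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ud}{\mathrm{ud}}
\newcommand{\ld}{\mathrm{ld}}
\newcommand{\mld}{\mathrm{mld}}
\newcommand{\Gaubin}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

\title{A short proof of concentration for random parity-check codes over the erasure channel above the critical rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chan, Fu and Xiong proved a concentration theorem for the code defined by a uniformly random parity-check matrix over $\F_q$, used on the erasure channel. In certain ranges of rates, its failure probability under unambiguous decoding, divided by the ensemble average, tends to $1$ with exponentially high probability. We give a short elementary proof, which needs neither the exact variance of the failure probability nor any error exponent. The proof works for every fixed $q$ and every fixed rate $R<1$ at or above the critical rate, a range that contains theirs, and it gives an explicit bound at finite length. It extends to maximum likelihood decoding and to list decoding with a fixed list size, at or above the corresponding critical rates. We also give brief proofs of their formulas for the ensemble averages and the error exponents.
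\end{abstract}

\section{Introduction}

\subsection{Background}

The $q$-ary erasure channel erases each transmitted symbol independently with probability $\ep\in(0,1)$ and delivers the other symbols intact. The receiver is left with the set of codewords that agree with the surviving symbols. \emph{Unambiguous decoding} succeeds if this set has one element, \emph{list decoding} succeeds if its size is within a prescribed limit, and \emph{maximum likelihood decoding} picks one of its elements at random.

Random codes are the usual benchmark for these decoders; see \cite{Gallager} for the general theory and \cite{Di} for finite-length results on the binary erasure channel. Shen and Fu \cite{SF} expressed the three error probabilities of a linear code through its incorrigible sets and averaged them over all $[n,k]_q$ codes. The error exponents of these averages were found in \cite{SF,Xiong}. Chan, Fu and Xiong \cite{CFX} treated random parity-check matrices, and Chan \cite{Chan} recently obtained the averages and exponents for codes that need not be linear.

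An exponentially small average may be dominated by a few bad codes, so one would like to know whether it describes a typical code. Wadayama \cite{Wadayama} studied this question by the second moment method for linear functions of the weight distribution, such as the Bhattacharyya bound. For the failure probability itself, under unambiguous decoding, an answer is given by the concentration theorem of \cite{CFX}.

The only earlier proof of that theorem that we know is the original one. It writes the variance exactly as a triple sum, and finds the exponent of this sum by a constrained maximization in three variables with several cases. A further calculus argument compares the result with the exponent of the mean. The purpose of this paper is to show that these steps can be avoided.

\subsection{Statement of the main results}

Let $\R_{m,n}$ be the set of $m\times n$ matrices over $\F_q$ with the uniform distribution. A matrix $H\in\R_{m,n}$ defines the code $C_H=\ker H\subset\F_q^n$. We write $P_\ud(H,\ep)$, $P_\mld(H,\ep)$ and $P_\ld(H,\ell,\ep)$ for its error probabilities under the three decoders, where the list size is $q^\ell$ and $\ell\ge0$ is an integer. Replacing $H$ by $\R_{m,n}$ in this notation means averaging over $H$.

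The first two theorems are due to Chan, Fu and Xiong \cite[Theorems 1 and 2]{CFX}. We reprove them for completeness; the concentration proof uses neither. Let $\Gaubin{i}{j}_q$ be the number of $j$-dimensional subspaces of $\F_q^i$, and put
\[
b_i=b_i(\ep)=\binom ni\ep^i(1-\ep)^{n-i},\qquad
\psi_m(i)=\prod_{k=0}^{i-1}(1-q^{k-m}),\qquad
R_\ell=\frac{1-\ep}{1-\ep+q^{\ell+1}\ep}.
\]
We call $R_\ell$ the \emph{critical rate} for list size $q^\ell$.

\begin{theorem}\label{thm:mean}
For all $m,n\ge1$ and $\ell\ge0$,
\begin{align*}
P_\ld(\R_{m,n},\ell,\ep)&=\sum_{i=1}^n b_i\sum_{j=\ell+1}^i q^{-mj}\psi_m(i-j)\Gaubin{i}{j}_q,\\
P_\ud(\R_{m,n},\ep)&=\sum_{i=1}^n b_i\,\bigl(1-\psi_m(i)\bigr),\\
P_\mld(\R_{m,n},\ep)&=\sum_{i=1}^n b_i\sum_{j=1}^i(1-q^{-j})\,q^{-mj}\psi_m(i-j)\Gaubin{i}{j}_q.
\end{align*}
\end{theorem}

In the remaining theorems $1\le m<n$ and $R=1-m/n$. In asymptotic statements $q,\ell,\ep,R$ are fixed, and $n\to\infty$ with $m=(1-R)n$.

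\begin{theorem}\label{thm:exp}
The limit $T_\ld(\ell,\ep)=-\lim\frac1n\log_qP_\ld(\R_{m,n},\ell,\ep)$ exists, and
\[
T_\ld(\ell,\ep)=\begin{cases}
0&(1-\ep\le R<1),\\[2pt]
(1-R)\log_q\frac{1-R}{\ep}+R\log_q\frac{R}{1-\ep}&(R_\ell<R<1-\ep),\\[2pt]
(\ell+1)(1-R)-\log_q(1-\ep+q^{\ell+1}\ep)&(0<R\le R_\ell).
\end{cases}
\]
The corresponding limits for $P_\ud$ and $P_\mld$ both equal $T_\ld(0,\ep)$.
\end{theorem}

Following \cite{CFX}, we write $Z_n\to1$ \textbf{WHP} if for each $\delta>0$ there is $c>0$ such that $\P(|Z_n-1|\ge\delta)<q^{-cn}$ for all large $n$. The next theorem is our main subject.

\begin{theorem}\label{thm:conc}
Let $q$ be any prime power, and suppose that $R_0\le R<1$. For $H$ uniform in $\R_{m,n}$,
\begin{equation}\label{eq:main}
\E\left|\frac{P_\ud(H,\ep)}{P_\ud(\R_{m,n},\ep)}-1\right|
\le q^2m\exp\left(-\frac{R^2m}{128\ln^2q}\right).
\end{equation}
In particular, $P_\ud(H,\ep)/P_\ud(\R_{m,n},\ep)\to1$ \textup{\textbf{WHP}}.
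\end{theorem}

In \cite[Theorem 3]{CFX} this convergence is proved when
\[
\frac{1-\ep}{1+(q-1)\ep^2}\le R<1-\ep,
\qquad\text{or when}\qquad
q\in\{2,3,4\}\ \text{ and }\ R_0\le R<1-\ep .
\]
Each of these conditions implies $R_0\le R<1$, so Theorem \ref{thm:conc} contains that result in full.

The idea is to fix the number $i$ of erasures before taking any second moment. For $i>m$ decoding always fails, so nothing fluctuates. For $i\le m$ close to $m$, a crude variance bound is enough. Smaller values of $i$ make up a negligible part of the mean, so a first moment bound disposes of them. This is an instance of the familiar truncated second moment method.

Concentration for the other two decoders is left as an open question in \cite{CFX}. The same argument settles it from the critical rate upwards.

\begin{theorem}\label{thm:other}
Let $q$ be any prime power and let $\ell\ge0$ be fixed.
\begin{enumerate}
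\item If $R_\ell\le R<1$, then $P_\ld(H,\ell,\ep)/P_\ld(\R_{m,n},\ell,\ep)\to1$ \textup{\textbf{WHP}}.
\item If $R_0\le R<1$, then $P_\mld(H,\ep)/P_\mld(\R_{m,n},\ep)\to1$ \textup{\textbf{WHP}}.
\end{enumerate}
\end{theorem}

Section \ref{sec:pre} fixes notation and Section \ref{sec:est} proves three short estimates. Theorems \ref{thm:mean} and \ref{thm:exp} are proved in Sections \ref{sec:mean} and \ref{sec:exp}, which a reader interested only in concentration may skip. Theorems \ref{thm:conc} and \ref{thm:other} are proved in Section \ref{sec:conc}, and Section \ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

For $E\subset[n]=\{1,\dots,n\}$, let $H_E$ consist of the columns of $H$ indexed by $E$, and put $d_E=\dim\ker H_E$. Note that $d_E\ge\#E-m$.

Suppose that $E$ is the set of erased positions. A codeword agrees with the received word exactly when its difference from the sent word is supported in $E$. There are $q^{d_E}$ such codewords. So the decoder errs with probability $\phi(d_E)$, where
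\[
\phi(d)=\mathbf 1_{d>0}\quad(\ud),\qquad
\phi(d)=\mathbf 1_{d>\ell}\quad(\ld),\qquad
\phi(d)=1-q^{-d}\quad(\mld).
\]
For the decoder under discussion, define
\[
X_i=\binom ni^{-1}\sum_{\#E=i}\phi(d_E),\qquad \mu_i=\E X_i .
\]
Thus $X_i$ is the error probability of $C_H$ given that $i$ symbols are erased, and $\mu_i=\E\,\phi(d_E)$ for every $E$ of size $i$. For unambiguous decoding, $\binom niX_i$ is the number of incorrigible sets of size $i$ in the sense of \cite{SF}. The error probability $X$ of $C_H$ and its ensemble average $\mu$ are
\begin{equation}\label{eq:layers}
X=\sum_{i=1}^nb_iX_i,\qquad \mu=\sum_{i=1}^nb_i\mu_i .
\end{equation}

\section{Three estimates for the ensemble $\R_{m,n}$}\label{sec:est}

We estimate in turn the means $\mu_i$, the variances of the $X_i$, and the weights $b_i$. Throughout, $Q=q^{\ell+1}$. Theorem \ref{thm:conc} needs only the case $\ell=0$, $Q=q$.

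\begin{lemma}\label{lem:mean}
Let $\#E=i$. Then $\P(d_E>\ell)\le\min\{1,Q^{i-m}\}$. If $i>\ell$, then also
\[
\P(d_E>\ell)\ge Q^{-\ell-1}\min\{1,Q^{i-m}\}.
\]
\end{lemma}

\begin{proof}
There are at most $Q^i$ linearly independent $(\ell+1)$-tuples in $\F_q^E$, and each lies in $\ker H_E$ with probability $Q^{-m}$. This gives the upper bound.

If $i>m+\ell$, then $d_E>\ell$ always. If $\ell<i\le m+\ell$, expose the first $r=i-\ell-1$ columns of $H_E$, and choose an $r$-dimensional subspace of $\F_q^m$ containing them. With probability $Q^{r-m}$ the other $\ell+1$ columns also lie in it, and then $d_E>\ell$.
\end{proof}

In the next proof we condition on the columns common to two erasure sets. This is Hoeffding's way of treating the variance of a $U$-statistic \cite{H48}, and it is also used in \cite{CFX} to find the exact covariance. The last inequality of the proof is a case of \cite[Theorem 4]{H63}, which we verify directly.

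\begin{lemma}\label{lem:var}
For each of the three decoders and $1\le i\le n$,
\[
\Var X_i\le q^{-m}\Bigl(1+(q-1)\frac in\Bigr)^{i}\le q^{i-m}\,e^{-i(1-i/n)/2}.
\]
In particular, $\Var X_i\le e^{-Rm/2}$ for all $i\le m$.
\end{lemma}

\begin{proof}
Let $E,E'$ have size $i$, and put $S=E\cap E'$. Given $H_S$, the variables $\phi(d_E)$ and $\phi(d_{E'})$ are independent and have the same conditional mean $g(H_S)\in[0,1]$. Left multiplication by $U\in\mathrm{GL}_m(\F_q)$ changes neither $d_E$ nor the distribution of the columns outside $S$, so $g(UH_S)=g(H_S)$. Any two values of $H_S$ with linearly independent columns are related by such a $U$. Hence there is a constant $g_0\in[0,1]$ with $g(H_S)=g_0$ whenever $d_S=0$. By Lemma \ref{lem:mean},
\[
\Cov\bigl(\phi(d_E),\phi(d_{E'})\bigr)=\Var g(H_S)\le\E\bigl[(g(H_S)-g_0)^2\bigr]\le\P(d_S>0)\le q^{\#S-m}.
\]
Now $\Var X_i$ is the average of this covariance over $E$ and $E'$. Fix $E$ and take $E'$ uniformly among the sets of size $i$. A set $A\subset E$ of size $a$ lies in $E'$ with probability $\prod_{k=0}^{a-1}\frac{i-k}{n-k}\le(i/n)^a$. By the binomial theorem,
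\[
\E_{E'}\,q^{\#(E\cap E')}=\sum_{A\subset E}(q-1)^{\#A}\,\P(A\subset E')\le\Bigl(1+(q-1)\frac in\Bigr)^i .
\]
This proves the first bound. The second follows from
\[
1+(q-1)x=q\bigl(1-(1-q^{-1})(1-x)\bigr)\le q\,e^{-(1-x)/2}\qquad(0\le x\le1).
\]
The first bound increases with $i$, so for $i\le m$ it is at most the second bound at $i=m$, which is $e^{-Rm/2}$.
\end{proof}

\begin{lemma}\label{lem:weights}
If $R_\ell\le R<1$, then $b_{m-j}\le b_m\,Q^j e^{-j(j-1)/(2m)}$ for $0\le j\le m$.
\end{lemma}

\begin{proof}
The hypothesis says that $\frac{1-\ep}{\ep}\le Q\,\frac{n-m}{m}$. Hence, for $0\le k<m$,
\[
\frac{b_{m-k-1}}{b_{m-k}}=\frac{m-k}{n-m+k+1}\cdot\frac{1-\ep}{\ep}\le Q\Bigl(1-\frac km\Bigr)\le Qe^{-k/m}.
\]
Multiply these inequalities over $k=0,\dots,j-1$.
\end{proof}

\section{Proof of Theorem \ref{thm:mean}}\label{sec:mean}

We use the classical count of matrices by rank \cite{Landsberg}. Let $\#E=i$ and let $V\subset\F_q^E$ be a subspace of dimension $j$. The matrices $H_E$ with kernel $V$ correspond to the injective linear maps $\F_q^E/V\to\F_q^m$. There are $\prod_{k=0}^{i-j-1}(q^m-q^k)=q^{m(i-j)}\psi_m(i-j)$ of them. Summing over $V$ and dividing by $q^{mi}$ gives
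\[
\P(d_E=j)=q^{-mj}\psi_m(i-j)\Gaubin{i}{j}_q .
\]
In particular $\P(d_E>0)=1-\psi_m(i)$. Substituting $\mu_i=\sum_j\phi(j)\P(d_E=j)$ into \eqref{eq:layers} gives the three formulas. \qed

\section{Proof of Theorem \ref{thm:exp}}\label{sec:exp}

Unambiguous decoding is list decoding with $\ell=0$, and $\frac12\mathbf 1_{d>0}\le1-q^{-d}\le\mathbf 1_{d>0}$. So it suffices to treat list decoding. We use the standard exponential change of measure, as in \cite{Chernoff}.

Let $z$ be the point of $[1,Q]$ nearest to $z_0=\frac{(1-R)(1-\ep)}{R\ep}$, and put
\[
t=\frac{z\ep}{1-\ep+z\ep},\qquad M=z^{-m}(1-\ep+z\ep)^n,\qquad u(x)=\min\{1,Q^{x-m}\}.
\]
Then $b_i(\ep)z^{i-m}=M\,b_i(t)$. Since $\mu_i\le u(i)\le z^{i-m}$ by Lemma \ref{lem:mean}, we get $\mu\le M$.

For the lower bound, note that $t$ is increasing in $z$ and equals $1-R$ at $z=z_0$. So either $tn=m$, or $tn>m$ and $z=1$, or $tn<m$ and $z=Q$. In each case $u(tn)=z^{tn-m}$. The binomial mode $i=\lfloor(n+1)t\rfloor$ satisfies $b_i(t)\ge1/(n+1)$ and $|i-tn|\le1$, whence $u(i)\ge Q^{-2}z^{i-m}$. For large $n$ we have $i>\ell$, and Lemma \ref{lem:mean} gives
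\[
\mu\ge b_i(\ep)\,Q^{-\ell-1}u(i)\ge\frac{M}{Q^{\ell+3}(n+1)} .
\]
Therefore $T_\ld(\ell,\ep)=(1-R)\log_qz-\log_q(1-\ep+z\ep)$. In the three ranges of the theorem, $z$ equals $1$, $z_0$ and $Q$ respectively. Since $1-\ep+z_0\ep=(1-\ep)/R$, these give the stated values. \qed

\section{Proofs of Theorems \ref{thm:conc} and \ref{thm:other}}\label{sec:conc}

\subsection{Proof of Theorem \ref{thm:conc}}

For $i>m$ we have $X_i=\mu_i=1$. For $i=m-j$ with $0\le j<m$, Lemmas \ref{lem:mean} and \ref{lem:var} give
\[
\E|X_i-\mu_i|\le\min\bigl\{2\mu_i,\sqrt{\Var X_i}\bigr\}\le\min\bigl\{2q^{-j},\,e^{-Rm/4}\bigr\}.
\]
Also $\mu\ge b_m\mu_m\ge b_m/q$ by Lemma \ref{lem:mean}. Hence \eqref{eq:layers} and Lemma \ref{lem:weights} yield
\begin{equation}\label{eq:sum}
\frac{\E|X-\mu|}{\mu}\le q\sum_{i=1}^m\frac{b_i}{b_m}\,\E|X_i-\mu_i|
\le q\sum_{j=0}^{m-1}e^{-j(j-1)/(2m)}\min\bigl\{2,\,q^je^{-Rm/4}\bigr\}.
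\end{equation}
Put $\eta=R/(8\ln q)$. In the last sum, a term with $j-1\le\eta m$ is at most $qe^{-Rm/8}$, and a term with $j-1>\eta m$ is at most $2e^{-\eta^2m/2}$. As $\eta^2/2\le R/8$, every term is at most $qe^{-\eta^2m/2}$. This proves \eqref{eq:main}, and Markov's inequality gives the convergence \textbf{WHP}. \qed

\begin{remark}
Chebyshev's inequality applied to $X$ itself cannot cover the whole range of Theorem \ref{thm:conc}. By the computation in \cite{CFX}, at $R=R_0$ one has $\Var X/\mu^2=q^{-n(c(\ep)+o(1))}$, where
\[
c(\ep)=\Bigl(\frac{2(q-1)}{\ln q}-q\Bigr)\ep+O(\ep^2)\qquad(\ep\to0).
\]
For $q\ge5$ and small $\ep$ this is negative. The relative variance then grows exponentially, although $X/\mu\to1$ \textbf{WHP}.
\end{remark}

\subsection{Proof of Theorem \ref{thm:other}}

For maximum likelihood decoding put $\ell=0$. Both decoders then satisfy $\frac12\mathbf 1_{d>\ell}\le\phi(d)\le\mathbf 1_{d>\ell}$. Put $\eta=R/(8\ln Q)$, so that $\eta\le R/2$, and let $n$ be so large that $\eta m>\ell$.

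By Lemma \ref{lem:mean}, $\mu_i\le Q^{i-m}$ for all $i$, and $\mu\ge b_i\mu_i\ge b_i/(2Q^{\ell+1})$ for all $i\ge m$. Treating the terms $i\le m$ as in \eqref{eq:sum}, we obtain
\[
\frac{\E|X-\mu|}{2Q^{\ell+1}\mu}\le\sum_{j=0}^{m-1}e^{-j(j-1)/(2m)}\min\bigl\{2,\,Q^je^{-Rm/4}\bigr\}+\sum_{i=m+1}^{n}\E|X_i-\mu_i| .
\]
As before, each term of the first sum is at most $Qe^{-\eta^2m/2}$.

In the second sum, suppose first that $i-m\le\eta m$. Then $1-i/n\ge R/2$, and Lemma \ref{lem:var} gives $\Var X_i\le q^{\eta m}e^{-Rm/4}\le e^{-Rm/8}$. So the term is at most $e^{-Rm/16}$. If instead $i-m>\eta m$, then $d_E>\eta m>\ell$ for every $E$ of size $i$. Both $X_i$ and $\mu_i$ then lie in $[1-q^{-\eta m},1]$, and the term is at most $q^{-\eta m}$.

Thus $\E|X/\mu-1|$ is exponentially small in $n$, and Markov's inequality completes the proof. \qed

\section{Conclusion}\label{sec:end}

Once the number of erasures is fixed, the concentration theorem of Chan, Fu and Xiong follows from elementary bounds on a mean, a variance and a ratio of binomial probabilities. The argument covers every field size and all three decoders, for a fixed list size and rates at or above the critical rate.

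It does not recover the exact variance or its exponent, which \cite{CFX} obtains along the way. We have not optimized the constant in \eqref{eq:main}, and we do not claim that concentration stops at the critical rate. Below that rate the dominant numbers of erasures are no longer close to $m$, and a more careful comparison of the variances with the means would be required.

\end{document}
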